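# Attention by Composition Alone: The Length of a Single Wilson Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relation between two entities can be estimated by composing relations along one path, or by scoring many paths and averaging them. Sarkar, Mukherjee and Sato classified the gauge-equivariant edge updates and built one from Wilson-loop scores, sums and a polar projection. We show that all three ingredients can be dropped, and we determine the price. Take $b\ge2$ cycles of generic $O(d)$ transports, with $d\notin\{1,2,4,8\}$, and put $m=(b-1)d(d-1)/2$. Every $C^s$ equivariant update that obeys a sign rule is reproduced to accuracy $\varepsilon$, outside a set of arbitrarily small probability, by the transport along *one fixed walk*. The worst-case length of that walk is $\varepsilon^{-m/s}$ up to logarithmic factors. For analytic updates, which include holonomy attention on $SO(d)$ for odd $d$, length $\log^{m+\kappa(d)}(1/\varepsilon)$ suffices and $\log^{m+1}(1/\varepsilon)$ can be necessary. This is a Solovay–Kitaev theorem in which every gate is unknown and the target is a function of the gates. With one cycle, or with $d\in\{2,4,8\}$, there are updates for which no length suffices.

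## 1 Wilson lines and the cost of an update

The simplest covariant object joining two sites is a Wilson line, the product of the transports along a walk. Sarkar, Mukherjee and Sato [1] describe all such covariant objects. If a graph has $b$ independent cycles, with holonomies $x=(x_1,\dots,x_b)$ based at $i$, then an equivariant update of the edge $ij$ is $\Psi(x)\,T_{ij}$, where
$$\Psi(gxg^{-1})=g\,\Psi(x)\,g^{-1}\qquad(g\in O(d)).$$
Their *holonomy attention* builds $\Psi$ by weighting, summing and projecting, and a single path is the baseline that it beats. We ask how much a single path can do if it is allowed to be long.

**Words and admissible updates.** Up to backtracking, a walk from $i$ to $j$ is a word $w$ in the free group $F$ on $b$ letters, and its transport is $w(x)T_{ij}$. On a fixed graph, the lengths of the word and the walk agree up to a constant factor. A word contains no constant matrices, and it is chosen before $x$ is seen.

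Every word obeys a sign rule: for some $a\in\{0,1\}^b$, the matrix $\Psi(x)(x_1^{a_1}\cdots x_b^{a_b})^{-1}$ has determinant $1$ and is unchanged by each flip $x_k\mapsto-x_k$. Call an equivariant $\Psi:O(d)^b\to O(d)$ *admissible* if it obeys this rule. For odd $d$, every equivariant map $SO(d)^b\to SO(d)$ extends to an admissible one.

**Length.** A tuple is *generating* if the closed group it generates contains $SO(d)$. A probability law $\mu$ on $O(d)^b$ is *generic* if almost every tuple is generating. For $b\ge2$, every law with a density on $SO(d)^b$ is generic [2]. We call $\Psi$ *analytic*, or $C^s$, if it is so on an open set of full measure, so jumps are allowed. In the operator norm, define
$$L_\Psi(\varepsilon,\delta)=\min\big\{|w| :\ \mu\{x:\|w(x)-\Psi(x)\|>\varepsilon\}\le\delta\big\}.$$

**Prior work.** The universality theorems behind equivariant layers use sums of words with trace coefficients [1,3,4]. For single words, the closest results are those of Lubotzky and Thom. Lubotzky [5] showed that on a finite simple group a word can realize any automorphism-equivariant map on generating pairs, and he proposed studying its length. Thom [6] constructed nontrivial words of polylogarithmic length that are uniformly $\varepsilon$-close to $I$ on $U(d)$; see [7] for positive words. That is the single target $\Psi=I$.

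In quantum computing, the Solovay–Kitaev theorem [8] requires known gates. Quantum signal processing [9,10] and recent work on unknown dynamics [11] interleave the unknown input with known gates. The self-correcting sequences of [12] use approximately known gates to produce inverses. Our contribution is the length bound for general targets when no gate is known, together with the lower bounds. We know of no earlier bound of this kind.

The proof borrows several ideas: Lie-algebraic approximation from ensemble control [13], Kazhdan's averaging of approximate representations [14], decoupling averages [15], ridge approximation [16], commutators as switches [17], and entropy counting [18].

## 2 One walk suffices

The exponent is governed by $m=(b-1)d(d-1)/2$, the number of parameters in $x$ that survive a change of frame. Write $\ell=\log(1/\varepsilon)$.

**Theorem 1 (Length of a Wilson line).** *Let $b\ge2$, $d\notin\{1,2,4,8\}$ and $s>0$. There is an exponent $\kappa$, depending only on $d$, such that the following hold for all small $\varepsilon$. The constants $C,c>0$ do not depend on $\varepsilon$.*

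*(a) For every generic $\mu$, every $\delta>0$ and every admissible $\Psi$,*
$$L_\Psi(\varepsilon,\delta)\le\begin{cases}C\,\varepsilon^{-m/s}\,\ell^{\kappa}&\text{if $\Psi$ is $C^s$},\\[2pt] C\,\ell^{\,m+\kappa}&\text{if $\Psi$ is analytic.}\end{cases}$$

*(b) For Haar measure on $SO(d)^b$ there are $\delta_0>0$, an admissible $C^s$ map $\Psi_1$ and an admissible analytic map $\Psi_2$ with*
$$L_{\Psi_1}(\varepsilon,\delta_0)\ge c\,(\varepsilon\ell^2)^{-m/s},\qquad L_{\Psi_2}(\varepsilon,\delta_0)\ge c\,\ell^{\,m+1}.$$

*Proof intuition.* The walk builds its own reference frame. Fixed words first bring the input near a rigid configuration of $45^\circ$ rotations. Newton's method then converges to a conjugate of that configuration. Each Newton step divides only by powers of two, and division by two is *exactly* an integer combination of conjugations by these rotations. The step is therefore a word, and $O(\log\ell)$ steps give accurate constants at polylogarithmic length. The frame in which they appear is unknown, but equivariance makes that harmless.

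A second Newton iteration turns each coordinate of $x$ into a rotation angle. A function of bandwidth $D$ in $m$ variables is close to a sum of $O(D^{m-1})$ functions of one variable, and signal processing implements each with about $D$ rotations. Take $D=\varepsilon^{-1/s}$ in the $C^s$ case and $D=O(\ell)$ in the analytic case. The lower bounds count words. Appendix B gives the full proof.

**Instances.** Let $d\ge3$ be odd, and let $C_1,\dots,C_k\in SO(d)$ be $k\ge3$ two-hop candidates for an edge. The holonomies are $x_r=C_{r+1}C_1^{-1}$, and $C_1$ takes the place of $T_{ij}$. Holonomy attention returns the polar factor of $\sum_r\alpha_rC_r$, with softmax weights $\alpha_r$. Fix the overall sign of this factor so that it lies in $SO(d)$. The result is analytic wherever the sum is invertible. That set has full Haar measure, because the determinant of the sum is analytic and is nonzero when the candidates agree. For any input density, one walk of polylogarithmic length therefore reproduces the whole aggregate with probability $1-\delta$.

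A walk can also remove outliers. Suppose at least two candidates equal the true relation $T$, and the others, at least two in number, are independent and Haar distributed. Their positions are unknown. Apply the theorem to the rule that returns the first candidate lying within a small fixed distance of another, and $C_1$ if there is none. This gives one walk of polylogarithmic length that returns $T$ to accuracy $\varepsilon$ with probability $1-\delta$.

A single outlier cannot always be removed. If $C_r=RT$ and all other candidates equal $T$, a walk returns $R^{n_r}T$, where $n_r$ is its net number of crossings of path $r$. Since $\sum_rn_r=1$, some $n_r$ is nonzero.

## 3 The exceptional sector: where scores are needed

The hypotheses on $b$ and $d$ are necessary, apart from the trivial case $d=1$. One family of updates shows this, a hard gate on a Wilson loop:
$$\Psi_c(x)=\begin{cases}x_1^2&\text{if }|\operatorname{tr}x_1|>c,\\ I&\text{otherwise.}\end{cases}$$
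It is admissible, and it is analytic off a Haar null set.

**Proposition 2.** *Let $d\ge2$, and suppose $b=1$ or $d\in\{2,4,8\}$. For some $c$, the map $\Psi_c$ is not a limit of words in Haar measure on $SO(d)^b$.*

*Proof.* If $b=1$ or $d=2$, words are monomials in commuting variables. The expected trace of a nontrivial monomial is bounded away from $d$. For $d=2$ it is zero. For $b=1$ it is less than $d$, and by Riemann–Lebesgue it tends to $0$ or $1$ as the exponent grows. Distinct monomials are thus uniformly separated in $L^2$, so every limit of words is a word. For $0<c<d$, analytic continuation shows that $\Psi_c$ is not almost everywhere equal to a word.

For $d=4,8$, suppose every $\Psi_c$ is a limit, and work modulo $\pm I$. For $d=4$ the group is $SO(3)\times SO(3)$, and the first component of a word depends only on the first components of its arguments. Almost surely, the first component of $\Psi_c$ reveals whether $|\operatorname{tr}x_1|>c$. Hence $|\operatorname{tr}x_1|$ would depend only on the first component $x_1^+$. But $(\operatorname{tr}x_1)^2=(1+\operatorname{tr}x_1^+)(1+\operatorname{tr}x_1^-)$.

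For $d=8$, words commute with triality, so $|\operatorname{tr}x_1|$ would be triality invariant. But a half-turn in one plane has trace $4$ in the vector representation and $0$ in each half-spin representation. ∎

## 4 Discussion

A network that only composes transports, with as many channels as it needs, produces in $R$ rounds exactly the words of length at most $2^R$. Theorem 1 therefore gives its worst-case depth. This is $\frac ms\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ for $C^s$ updates and $\Theta(\log\log(1/\varepsilon))$ for analytic ones.

The result concerns expressivity under exact composition. The constant $C$ is not explicit, and we do not propose the walk as a practical replacement for attention. The $S_4$ experiments of [1] lie outside the theorem, since they use $d=4$ and a finite group. Two questions remain: the dependence on $\delta$, and the exact analytic exponent between $m+1$ and $m+\kappa$.

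## Appendix A. Quoted results

**Almost laws [6].** For every $d$ and $\eta>0$, some nontrivial two-letter word $v$ satisfies $\|v-I\|\le\eta$ on all of $U(d)^2$.

**Tits alternative [19].** A finitely generated linear group that is not virtually solvable contains a nonabelian free group.

**Central polynomials [20].** For every $N$, there is a noncommutative polynomial without constant term whose values on real $N\times N$ matrices are scalar and not all zero.

**Solovay–Kitaev [8].** If a finite set generates a dense subgroup of $SU(2)$ or $SO(3)$, every element of that group is within $\eta$ of a word of length $O(\log^4(1/\eta))$ in the set and its inverses.

**Product decomposition [10].** An $SU(2)$-valued trigonometric polynomial of degree $n$ in $\theta$ is a constant times a product of at most $2n$ fixed conjugates of $\operatorname{diag}(e^{i\theta/2},e^{-i\theta/2})$.

**Cutoffs [21].** There is an even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$, with $|\chi^{(k)}|\le C^kk!^2$ for all $k$. Given a ball in $\mathbb R^m$, there are functions $\chi_k$ with values in $[0,1]$, equal to $1$ on the ball and supported in its double, with $|\partial^\alpha\chi_k|\le(Ck)^{|\alpha|}$ for $|\alpha|\le k$.

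**Remez inequality [22].** Suppose a polynomial of degree at most $D$, where $D\ge1$, is bounded by $1$ on a subset of $[-\frac12,\frac12]^m$ of volume at least $\frac12$. Then its supremum on the cube, and hence each coefficient, is at most $C(m)^D$ in absolute value.

## Appendix B. Proof of Theorem 1

Let $\mathfrak g=\mathfrak{so}(d)$, of dimension $N$, with the Frobenius inner product. Its basis elements $E_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, are called *plane generators*. They are conjugate under $SO(d)$. For our values of $d$, the complexification of $\mathfrak g$ is simple, and every automorphism of $\mathfrak g$ is $\operatorname{Ad}g$ for some $g\in O(d)$, unique up to sign.

An integer combination $a=\sum_jn_jg_j$ of group elements acts on $\mathfrak g$ through $\operatorname{Ad}$. Put $y^a=\prod_jg_jy^{n_j}g_j^{-1}$, in any fixed order. Then
$$(e^\xi)^a=\exp\big(a\xi+O(|\xi|^2)\big).\tag{1}$$

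The group $\mathcal G=(O(d)/\pm I)\times\{\pm1\}^b$ acts on tuples by conjugation and sign changes. After multiplying $\Psi$ by a fixed word, we may assume that it has determinant $1$ and is unchanged by signs. The approximating words built below lie in $F'=[F,F]$, so their error is constant on $\mathcal G$-orbits.

A *transversal* is a compact set of generating tuples that meets each orbit at most once. Lusin's theorem, applied to a Borel section of the quotient map, gives a transversal $K$ with $\mu(\mathcal GK)>1-\delta/2$ inside the open set where $\Psi$ is regular. It suffices to approximate $\Psi$ on most of $K$.

### B.1 A coarse start

This step has no rate, and it is used only at accuracies independent of $\varepsilon$.

**Lemma 3.** *If $K$ is a transversal and $\xi:K\to\mathfrak g$ is continuous, then $e^\xi$ is a uniform limit on $K$ of words in $F'$.*

*Proof.* Let $\Gamma$ be the closure of $F'$ in $C(K,SO(d))$, and let $\mathfrak L=\{\xi:e^{t\xi}\in\Gamma\text{ for all real }t\}$. By the Trotter formula, $\mathfrak L$ is a closed subspace. It is a module over the real algebra $\mathcal A$ spanned by the functions $\operatorname{Ad}w$, $w\in F$.

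We first show that $\mathcal A$ is dense in $C(K,\operatorname{End}\mathfrak g)$. At each $x\in K$, the action of $F$ on $\mathfrak g$ is absolutely irreducible. An isomorphism between the actions at $x$ and $x'$ normalizes $\operatorname{ad}\mathfrak g$, which is the Lie algebra of the closure of both images. It therefore induces an automorphism $\operatorname{Ad}g$ of $\mathfrak g$, and by Schur's lemma it is a multiple of $\operatorname{Ad}g$. Then $x'_k=\pm gx_kg^{-1}$ for all $k$, so $x=x'$.

By the Jacobson density theorem, $\mathcal A$ thus takes arbitrary pairs of values at distinct points. Applying a central polynomial shows that the scalar functions in $\mathcal A$ separate points. Stone–Weierstrass and a partition of unity give the density of $\mathcal A$. To prove $\mathfrak L=C(K,\mathfrak g)$, it now suffices to show that $\mathfrak L$ has no common zero.

For each $x\in K$ there are words $v\in F'$, arbitrarily close to $I$ uniformly, with $v(x)\ne I$. Indeed, the Tits alternative gives two words of $F'$ whose values at $x$ freely generate a free group, and we substitute them into an almost law.

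Choose a finite $W\subset F$ whose action at $x$ spans $\operatorname{End}\mathfrak g$, then choose such a $v$, and put
$$q_x=\sum_{w\in W}w^{-1}(2-v-v^{-1})w.$$
This is symmetric, with quadratic form $\sum_w|(\operatorname{Ad}v-1)\operatorname{Ad}w\,\xi|^2$. It is positive semidefinite everywhere and positive definite near $x$. Its norm is at most $\frac12$ if $v$ is close enough to $I$. Sum high powers of finitely many $q_x$ to obtain $q\in\mathbb Z[F]$ with spectrum in $[\lambda,\frac12]$ throughout $K$, for some $\lambda>0$.

Now consider the map $u\mapsto u\,(u^{-2}y)^q$ in exponential coordinates. By (1), its derivative in $u$ at $u=y=I$ is $1-2q$. So there is $r>0$ such that this derivative has norm at most $1-\lambda$ whenever $|\log u|,|\log y|\le r$, uniformly on $K$. The map fixes $\sqrt y$ and contracts the ball of radius $r/2$ about $\frac12\log y$. That ball contains $0$, so the iterates starting at $u=I$ converge uniformly to $\sqrt y$.

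Thus $\Gamma$ is closed under square roots of its elements with $|\log y|\le r$. For $v$ that small, every dyadic power of $v$ lies in $\Gamma$, so $\log v\in\mathfrak L$. We can choose $v(x)\neq I$ at any given $x$, which finishes the proof. ∎

### B.2 Exact halving and quadratic convergence

Let $\Delta$ be the group of diagonal sign matrices in $SO(d)$. Put $R_{ij}=\exp(\frac\pi4E_{ij})$ and $P_{ij}=\langle R_{ij},\Delta\rangle$. Since $\Delta$ normalizes $\langle R_{ij}\rangle$, each $P_{ij}$ is a finite $2$-group. Let $S=\bigcup P_{ij}$ and $\Lambda=\langle S\rangle$.

An element $z\in\Delta$ acts on $E_{ij}$ by the character $z_iz_j$. These characters are nontrivial and distinct, because $d\ne2,4$. In particular $\sum_{z\in\Delta}\operatorname{Ad}z=0$.

**Lemma 4.** *Some element of $\mathbb Z[\Lambda]$ acts on $\mathfrak g$ as the scalar $\frac12$.*

*Proof.* Let $\mathcal R$ be the image of $\mathbb Z[\Lambda]$ in $\operatorname{End}\mathfrak g$. By orthogonality of characters, $\mathcal R$ contains $|\Delta|$ times the projection onto each $E_{ij}$. The quarter-turns $R_{ij}^2$ permute the basis transitively up to sign, so $\mathcal R$ contains $|\Delta|$ times each matrix unit. Hence, if $c$ is an entry of an element of $\mathcal R$, the scalar $|\Delta|^2c$ lies in $\mathcal R$.

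The product $R_{12}R_{23}$ rotates $\mathbb R^3$ by an angle $\alpha$ with $\zeta:=2\cos\alpha=\sqrt2-\frac12$. On the span of $E_{12},E_{13},E_{23}$, its $n$th power has trace $1+2\cos n\alpha$. For $n\ge1$ this is a monic integer polynomial of degree $n$ in $\zeta$. Therefore $|\Delta|^2\,\mathbb Z[\zeta]\subset\mathcal R$. Since $2-\zeta-\zeta^2=\frac14$ and $|\Delta|$ is a power of two, $\frac12\in\mathcal R$. ∎

**Lemma 5.** *Let $\mathcal N$ be an analytic self-map of a compact analytic manifold. Suppose it fixes a compact analytic submanifold $\mathcal O$ pointwise, and its derivative at each point of $\mathcal O$ has image tangent to $\mathcal O$. Then, on a tube around $\mathcal O$, the iterates $\mathcal N^n$ converge with error $O(2^{-2^n})$ to an analytic retraction $\mathcal N^\infty$ onto $\mathcal O$. Along $\mathcal O$ we have $d\mathcal N^\infty=d\mathcal N$.*

*Proof.* In analytic coordinates with $\mathcal O=\{\nu=0\}$,
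$$\mathcal N(p,\nu)=\big(p+O(|\nu|),\ O(|\nu|^2)\big).$$
This is a statement about power series, so it also holds for small complex $(p,\nu)$. On a smaller complex neighborhood, the iterates satisfy $|\nu_n|=O(2^{-2^n})$, the steps are summable, and the orbit stays in the chart. The limit is uniform, hence holomorphic, and the derivatives converge. Along $\mathcal O$ the derivative $d\mathcal N$ is idempotent, which gives the last claim. Finitely many such neighborhoods cover $\mathcal O$. ∎

If $\mathcal N$ is given by words of length at most $M$, it follows that $\mathcal N^\infty$ is within $\eta$ of words of length $O(\log^{\log_2M}(1/\eta))$.

### B.3 The walk fixes a gauge

Take variables $y=(y_g)_{g\in S}\in SO(d)^S$, and let $\iota$ be the point $y_g=g$. Let $P$ be $\Delta$ or one of the $P_{ij}$. Lemma 4 gives an integer combination $a_P$ of words in $y$ that acts as $1/|P|$ when $y=\iota$. For $g\in P$, define
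$$y_{g,P}=\Big(\prod_{h\in P}y_{gh}\,y_h^{-1}y_g^{-1}\Big)^{a_P}y_g,\qquad k_P=\Big(\prod_{z\in\Delta}y_{z,\Delta}\,y_{z,P}^{-1}\Big)^{a_\Delta}.$$
For each $g\in S$ choose one $P$ containing it, and set $\mathcal N(y)_g=k_P\,y_{g,P}\,k_P^{-1}$. These words contain no constants and depend only on $d$.

Write $y_g=e^{\xi_g}g$ and $\bar\xi_P=|P|^{-1}\sum_{h\in P}\xi_h$. Let $\approx$ denote equality up to $O(|\xi|^2)$. We have
$$y_{gh}\,y_h^{-1}y_g^{-1}\approx\exp(\xi_{gh}-\operatorname{Ad}g\,\xi_h-\xi_g).$$
The conjugators in $a_P$ are within $O(|\xi|)$ of their values at $\iota$, so (1) gives
$$y_{g,P}\approx\exp(\bar\xi_P-\operatorname{Ad}g\,\bar\xi_P)\,g\approx e^{\bar\xi_P}g\,e^{-\bar\xi_P}.$$
Since $\sum_z\operatorname{Ad}z=0$, it also gives $k_P\approx\exp(\bar\xi_\Delta-\bar\xi_P)$. Therefore
$$\mathcal N(y)\approx e^{\bar\xi_\Delta}\,\iota\,e^{-\bar\xi_\Delta}.$$
The map $\mathcal N$ fixes $\iota$ and commutes with conjugation. So Lemma 5 applies to the $O(d)$-orbit $\mathcal O$ of $\iota$, on a conjugation-invariant tube. This orbit has dimension $N$, because $\Delta$ fixes no nonzero vector of $\mathfrak g$.

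By Lemma 3, choose fixed words $u=(u_g)_{g\in S}$ in $F'$ that map $K$ into a small neighborhood of $\iota$. The map $\Theta=\mathcal N^\infty\circ u$ is analytic and equivariant on an invariant open set containing $K$. It takes values in the single orbit $\mathcal O$, so it is a submersion. Hence
$$\Sigma=\Theta^{-1}(\iota)$$
is an analytic submanifold of dimension $bN-N=m$.

On $K$ we can write $\Theta(x)=\gamma(x)\iota\gamma(x)^{-1}$ with $\gamma$ continuous, because $\Theta(K)$ is close to $\iota$. Replace each $x$ by $\gamma(x)^{-1}x\gamma(x)$. This moves $K$ to a transversal inside $\Sigma$ and leaves $\mathcal GK$ unchanged.

Call a map on $K$ *cheap* if, for every small $\eta$, it is uniformly within $\eta$ of a word in $F'$ of length $O(\log^{\kappa'}(1/\eta))$, with $\kappa'$ depending only on $d$. On $\Sigma$ the words $\mathcal N^n(u)_g$ converge to $g$, so every constant $g\in S$ is cheap.

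The $45^\circ$ rotations about two perpendicular axes generate a dense subgroup of $SO(3)$, since no proper closed subgroup has two axes of order eight. Every element of $SO(d)$ is a product of $N$ rotations in coordinate planes. By Solovay–Kitaev, **every constant in $SO(d)$ is cheap**, with uniform bounds.

### B.4 Coordinates become angles

Fix a plane generator $E$, and let $\Delta_E\subset\Delta$ be the subgroup commuting with it. The characters $z_iz_j$ are distinct and nontrivial, so averaging over $\Delta_E$ is the projection $\pi_E$ of $\mathfrak g$ onto $\mathbb RE$. Choose $a\in\mathbb Z[\Lambda]$ acting as $1/|\Delta_E|$, and define a word with constants:
$$\mathcal M(y)=y\,\Big(\prod_{z\in\Delta_E}y^{-1}zyz^{-1}\Big)^{a}.$$
It satisfies
$$\mathcal M(e^{\theta E}y)=e^{\theta E}\mathcal M(y),\qquad \mathcal M(e^\xi)=\exp\big(\pi_E\xi+O(|\xi|^2)\big).$$
Lemma 5 therefore applies to the circle $\exp(\mathbb RE)$. Near $I$ its limit is $\mathcal M^\infty(y)=\exp(\theta_E(y)E)$, where $\theta_E$ is analytic and its derivative at $I$ is the $E$-coordinate. The $N$ functions $\theta_E$ thus form a chart near $I$. Moreover, if $y$ is cheap and takes values near $I$, then $\exp(\theta_E(y)E)$ is cheap.

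Fix a small $\tau>0$ and consider the functions
$$x\longmapsto\theta_E\big(x_k\,e^{\tau E'}x_k^{-1}\big),$$
for all $k$ and all plane generators $E,E'$. They determine each $\operatorname{Ad}x_k$ analytically, so together they form an immersion of $O(d)^b$. Near any point of $\Sigma$, some $m$ of them form an analytic chart $t=(t_1,\dots,t_m)$ of $\Sigma$. Subtract constants to center the chart at that point. After multiplying and conjugating by constants, we conclude that **$\exp(t_rE)$ is cheap for every $r$ and every plane generator $E$.**

### B.5 Functions of the angles

**Lemma 6.** *Let $D\ge1$, and let $h$ be a $2\pi$-periodic complex function with $|h^{(k)}|\le D^kk!^2$ for all $k\ge0$. There is a word in $e^{\theta E}$ and constants, of length $O(D\log^2(D/\eta))$, that is within $O(\eta)$ of $e^{\varphi E}$ whenever $h(\theta)=e^{i\varphi/2}$ with $\varphi$ real.*

*Proof.* Integrating by parts $k$ times and optimizing over $k$ gives $|\hat h(n)|\le Ce^{-c\sqrt{|n|/D}}$. Truncate the Fourier series and rescale slightly. This gives a trigonometric polynomial $p_1$ of degree $O(D\log^2(D/\eta))$ with $|p_1|\le1$ and $|p_1-h|\le\eta^2$. The Fejér–Riesz theorem gives $p_2$, of no greater degree, with $|p_1|^2+|p_2|^2=1$. Put
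$$V=\begin{pmatrix}p_1&p_2\\-\bar p_2&\bar p_1\end{pmatrix}.$$
Where $h=e^{i\varphi/2}$ we have $|p_2|\le\sqrt2\,\eta$, so $V$ is within $O(\eta)$ of $\operatorname{diag}(e^{i\varphi/2},e^{-i\varphi/2})$. Apply the product decomposition to $V$. Then apply a homomorphism $SU(2)\to SO(3)\subset SO(d)$ that sends $\operatorname{diag}(e^{i\theta/2},e^{-i\theta/2})$ to $e^{\theta E}$. ∎

For a function $f$ on $\mathbb R^m$ and an integer $D\ge1$, let $f_D$ have Fourier transform $\hat f(\xi)\,\chi(2|\xi|/D)$.

**Lemma 7.** *Let $f$ be real, continuous and supported in the unit ball. On that ball, $f_D$ is within $O(e^{-D})$ of a sum of $O(D^{m-1})$ terms $\varphi(\omega\cdot t)$. In each term $|\omega|=1$, and $\varphi$ is entire, real on $\mathbb R$, and satisfies $|\varphi(\theta)|\le e^{D|\operatorname{Im}\theta|}$. The implied constants depend only on $m$ and a bound for $\|f\|_\infty$.*

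*Proof.* Let $d\omega$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates gives $f_D(t)=\int\varphi_\omega(\omega\cdot t)\,d\omega$, where
$$\varphi_\omega(\theta)=c_m\int_{-D}^D\hat f(r\omega)\,\chi(2r/D)\,e^{ir\theta}\,|r|^{m-1}dr$$
is real for real $\theta$. Put $A(\omega)=c_m\int_{-D}^D|\hat f(r\omega)|\,|r|^{m-1}dr$. Then $|\varphi_\omega(\theta)|\le A(\omega)e^{D|\operatorname{Im}\theta|}$. By Cauchy–Schwarz and Plancherel, $\int A\,d\omega=O(D^{m/2})$.

For $|t|\le1$, we have $\hat f(r\omega)e^{ir\omega\cdot t}=\int f(t')e^{ir\omega\cdot(t-t')}dt'$, and the phase is at most $2D$ in absolute value. Taylor expansion shows that $\omega\mapsto\varphi_\omega(\omega\cdot t)$ is within $O(D^m2^{-11D})$ of a polynomial of degree $11D$.

On the sphere, such polynomials form a space of dimension $O(D^{m-1})$. Carathéodory's theorem gives $O(D^{m-1})$ nodes $\omega_j$, with positive weights $\lambda_j$ of sum one, that integrate this space and the function $A$ exactly. So $\sum_j\lambda_j\varphi_{\omega_j}(\omega_j\cdot t)$ is within $O(e^{-D})$ of $f_D(t)$. Split its $j$th term into $\lceil\lambda_jA(\omega_j)\rceil$ equal parts. The number of parts is $O(D^{m-1}+D^{m/2})=O(D^{m-1})$, since $m\ge3$. ∎

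### B.6 The upper bounds

**Reduction to one plane.** The map $(f_E)\mapsto\prod_E\exp(f_EE)$ is an analytic chart at $I$. Near a point $x^0\in K$, apply it to $\Psi(x^0)^{-1}\Psi(x)$, and write $\Psi(x^0)$ as a product of plane rotations. Locally on $\Sigma$, this expresses $\Psi$ as a product of $2N$ factors $\exp(2f(t)E)$. Here $t$ is a chart from B.4, and each $f$ is as regular as $\Psi$.

Cover $K$ by finitely many coordinate balls whose closed doubles lie in such neighborhoods and in $\{|t|<1\}$. At a further loss of $\delta/2$ in measure, shrink $K$ to a finite disjoint union of compact sets $K_j$, each inside one ball. None of these choices depends on $\varepsilon$. It now suffices, for one $j$ and one factor, to approximate the map equal to $\exp(2fE)$ on $K_j$ and to $I$ on $K\setminus K_j$.

**Bandwidth.** In the $C^s$ case, multiply $f$ by a fixed smooth cutoff that equals $1$ on the ball, and take $D=\lceil\varepsilon^{-1/s}\rceil$. The convolution kernel defining $f_D$ is Schwartz, with integral one and vanishing higher moments. Hence $\|f-f_D\|_\infty=O(D^{-s})=O(\varepsilon)$.

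In the analytic case, multiply $f$ by $\chi_k$ with $k=\lceil\ell\rceil$. Leibniz's rule and integration by parts give $|\hat f(\xi)|\le C(Ck/|\xi|)^k$. Integrating over $|\xi|\ge D/2$ shows that $\|f-f_D\|_\infty=O(\varepsilon)$ when $D$ is a sufficiently large fixed multiple of $k$.

In both cases $D\ge\ell$ for small $\varepsilon$. By Lemma 7, on $K_j$ the map $\exp(fE)$ is within $O(\varepsilon)$ of a product of $O(D^{m-1})$ commuting factors $\exp(\varphi(\omega\cdot t)E)$.

**One factor.** Apply Lemma 6 to the periodic extension from $[-\pi,\pi]$ of $\chi(\theta)e^{i\varphi(\theta)/2}$. Cauchy's estimate on discs of radius $1/D$ shows that the hypothesis holds with $O(D)$ in place of $D$. Since $|\omega\cdot t|\le1$, the factor costs $O(D\log^2(D/\eta))$ constants and copies of
$$e^{(\omega\cdot t)E}=\prod_{r=1}^me^{\omega_rt_rE}.$$
Apply Lemma 6 again, to $\chi(\theta)e^{i\omega_r\theta/2}$. Each $e^{\omega_rt_rE}$ costs $O(\log^2(1/\eta))$ constants and copies of the cheap map $e^{t_rE}$.

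Take $\eta=(\varepsilon/D^m)^2$, so that $\log(D/\eta)=O(\ell)$. Replace each cheap map by its word. The result is a word $y\in F'$ of length $O(D^m\ell^\kappa)$, with $\kappa$ depending only on $d$. All factors are orthogonal, so the substitution errors add, to a total of $O(D^m\ell^\kappa\eta)=O(\varepsilon)$. Thus $y=\exp(fE)+O(\varepsilon)$ on $K_j$.

**The switch.** Choose a plane generator $E'$ that shares exactly one index with $E$. Conjugation by $e^{\pi E'}$ then sends $E$ to $-E$. Lemma 3 gives a fixed word $v\in F'$, with values near $I$, such that $\theta_{E'}(v)$ is within $\tau/4$ of $\tau$ on $K_j$ and within $\tau/4$ of $0$ on $K\setminus K_j$.

The map $\exp(\theta_{E'}(v)E')$ is cheap by B.4. Apply Lemma 6 to it, with the periodic extension of
$$h(\theta)=1+(i-1)\,\chi\big(4(\theta-\tau)/\tau\big).$$
This shows that the map $\rho$, equal to $e^{\pi E'}$ on $K_j$ and to $I$ on $K\setminus K_j$, is cheap.

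On $K_j$, the commutator $y\rho y^{-1}\rho^{-1}$ equals $\exp(2fE)+O(\varepsilon)$. On $K\setminus K_j$ it equals $I$, whatever the value of $y$. Replace $\rho$ by a word of accuracy $\varepsilon$, and multiply the finitely many commutators in order. We obtain a word in $F'$ of length $O(D^m\ell^\kappa)$ that is within $O(\varepsilon)$ of $\Psi$ on $K$, hence on $\mathcal GK$. Rescaling $\varepsilon$ proves part (a). ∎

### B.7 The lower bounds

The group $\mathcal G$ acts freely at a generating tuple. Indeed, if $gx_kg^{-1}=\pm x_k$ for all $k$, then $\operatorname{Ad}g$ is a scalar automorphism of $\mathfrak g$, so $g=\pm I$. We may therefore choose an analytic slice $x(t)\in SO(d)^b$, for $t\in B=[-\frac12,\frac12]^m$, such that $\mathcal G\times B$ embeds as a tube.

For $f:B\to[-1,1]$, set $\Psi_f(x(t))=e^{f(t)E}$. Extend $\Psi_f$ to the tube by equivariance and sign invariance, and set it equal to $I$ elsewhere. It is admissible, and off a null set it is as regular as $f$.

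Haar measure on the conjugates of the slice induces a density on $B$ that is bounded below. So for small enough $\delta_0$, any word with failure probability at most $\delta_0$ is $\varepsilon$-accurate on at least $\frac78$ of $B$. Call such a word *successful*. If one word is $\varepsilon$-accurate at $t$ for both $f$ and $f'$, then
$$|f(t)-f'(t)|\le3\varepsilon.\tag{2}$$
There are at most $(2b+1)^L$ words of length at most $L$.

**The $C^s$ case.** Fix a smooth bump with values in $[0,1]$, supported inside the unit cube and equal to $1$ on at least $\frac34$ of it. Let $\psi_Q$ be its rescaling to a dyadic subcube $Q$ of $B$. With independent uniform signs $\sigma_Q$, put
$$f=\sum_{j\ge1}\frac{2^{-js}}{2j^2}\sum_{\operatorname{side}(Q)=2^{-j}}\sigma_Q\psi_Q,\qquad\varepsilon_j=\frac{2^{-js}}{4j^2}.$$
The $j$th layer has $C^s$ norm $O(j^{-2})$, so $f\in C^s$. Also $|f|\le1$.

Fix a word and a level $j$, and condition on the signs at all other levels. Call a cube of level $j$ *good* if the word is $\varepsilon_j$-accurate on more than $\frac58$ of it. Flipping $\sigma_Q$ changes $f$ by $4\varepsilon_j$ on at least $\frac34$ of $Q$. By (2), at most one value of $\sigma_Q$ makes $Q$ good.

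A successful word has at least $\frac23$ of the $2^{jm}$ cubes good. By Hoeffding's inequality, this has probability at most $\exp(-2^{jm}/18)$. Take a union bound over words of length at most $c\,2^{jm}$, with $c$ small, and apply Borel–Cantelli. Almost surely $L_{\Psi_f}(\varepsilon_j,\delta_0)>c\,2^{jm}$ for all large $j$. Monotonicity in $\varepsilon$ gives the first bound of (b).

**The analytic case.** Put $f(t)=2^{-m}\sum_{\alpha}\sigma_\alpha t^\alpha$, where $\alpha$ runs over all multi-indices and the $\sigma_\alpha$ are independent and uniform on $[-1,1]$. This function is analytic near $B$, and $|f|\le1$ on $B$.

Fix a word, and condition on the coefficients with $|\alpha|>D$. By (2), two choices of the remaining coefficients for which the word is successful give functions that differ by at most $3\varepsilon$ on $\frac34$ of $B$. By the Remez inequality, their coefficients differ by at most $C^D\varepsilon$. For $D=\lfloor c\ell\rfloor$ with $c$ small, this is at most $\sqrt\varepsilon$. The word is therefore successful with probability at most
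$$\varepsilon^{\frac12\binom{D+m}{m}}\le\exp(-c'\ell^{\,m+1}).$$
A union bound over words and Borel–Cantelli along $\varepsilon=2^{-j}$ give $L_{\Psi_f}(\varepsilon,\delta_0)\ge c''\ell^{\,m+1}$ for all small $\varepsilon$, almost surely. This proves part (b). ∎
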